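# CUTOFF AND DIFFUSION LIMIT FOR DEGENERATE DATA AUGMENTATION

Claude

*Autonomous unpublished manuscript*

A data augmentation procedure is degenerate when its steps are shorter than the posterior width by a factor $d_n\to\infty$. We determine its mixing time, including the leading constant. The data are i.i.d., the dimension is fixed and the observed-data model is regular. Given the data, the latent variables are assumed to have a non-regular limit experiment with Hellinger exponent $\gamma\in(0,2)$. Regular nuisance parameters are allowed if they are independent of the other parameters given the complete data. On the time scale $d_n^2$, the non-regular coordinates of the stationary chain converge to an Ornstein–Uhlenbeck process, whose smallest rate $\lambda$ is computed from the limit experiment. The total variation distance has a cutoff at $\lambda^{-1}d_n^2\log\min(d_n,\sqrt n)$. This holds for the worst start in a neighborhood of the mode, which is fixed if $\gamma\le1$ and shrinks if $\gamma>1$. For the Albert–Chib ordinal probit sampler with bounded covariates, and for product slice samplers in regular models, the cutoff is at an explicit multiple of $n\log n$.

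*Key words and phrases:* Cutoff, data augmentation, limit experiment, order of degeneracy, probit model, slice sampler.

## 1. Introduction

The data augmentation (DA) procedure of Tanner and Wong (1987) samples a posterior distribution with the help of latent variables $y_n=(y^i)_{i\le n}$. Given observations $x_n=(x^i)_{i\le n}$, it repeats

$$(1.1)\qquad \textbf{simulate } y^i\sim P(dy\mid x^i,\theta)\ \ (i\le n),\qquad \theta\sim P(d\theta\mid x_n,y_n).$$

Its large-sample behavior is well understood when the observed-data and augmented-data models are both regular. The chain is then close to a Gaussian autoregression with the rate of the EM algorithm (Sahu and Roberts (1999), Kamatani (2014), Ascolani and Zanella (2024)).

Several standard procedures are not of this type, because the latent variables locate the parameter at a faster rate than the observations do. Kamatani (2013c) called the ratio $d_n$ of the two rates the order of degeneracy. On the evidence of two simple models (Kamatani (2013a, 2013b)), that paper conjectured that the number of iterations needed is of order $d_n^2$ under suitable conditions. Its first example is

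$$(1.2)\qquad y\sim N(0,1),\qquad x=1_{\{y\le\alpha\}},$$

for which $d_n=\sqrt n$.

We identify the limit process behind this conjecture, and then find the time needed from a distant start. For (1.2) with true value $\alpha_*$, take the worst starting point in a compact interval around $\alpha_*$. The total variation distance to the posterior stays near one, and then falls to zero, at

$$\{1+o(1)\}\,\Phi(\alpha_*)\Phi(-\alpha_*)\,n\log n$$

iterations. Such an abrupt fall is called a cutoff. We show that it occurs for every DA procedure that satisfies the three conditions of Subsection 2.1. Table 1 lists some cases.

Table 1. Cutoff times in correctly specified models. The notation and the sets of starting points are given in Sections 2 and 3.

| Subsection | Procedure | Cutoff time |
|---|---|---|
| 3.1 | Binary probit (1.2) | $\Phi(\alpha_*)\Phi(-\alpha_*)\,n\log n$ |
| 3.2 | Cumulative probit | $n\log n/\lambda_{\min}(D^{-1}JD^{-1})$ |
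| 3.3 | Product slice sampler, scalar parameter | $(E\lvert\dot\ell\rvert)^2(4I)^{-1}\,n\log n$ |
| 3.4 | Gamma latent variable of shape $\gamma$ | $\lambda^{-1}\min(\frac12,\frac1\gamma-\frac12)\,n^{2/\gamma-1}\log n$ |

The main difficulty is the drift. Near the mode it is only $O(d_n^{-1})$ times the step length, whereas convergence of experiments gives the law of a step only up to $o(1)$. So the drift cannot be found by an expansion. We split the transition into an explicit Metropolis part and a reversible remainder of small mass. The drift of the remainder stays unknown, but its sums over time are sub-Gaussian with small variance. This bound is strong enough to survive the passage from a stationary start to a distant one.

Several ingredients are due to others. The estimates for the latent likelihood follow Ibragimov and Has'minskii (1981), and Poisson limits for moving supports appear in Chernozhukov and Hong (2004). The bound on sums is the variational method of Kipnis and Varadhan (1986), in the Feynman–Kac form used for hydrodynamic limits (Kipnis and Landim (1999)).

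Cutoff is known for some conjugate Gibbs samplers (Diaconis *et al.* (2008)), for mean-field Gibbs samplers (Jonasson (2026)), and for small-noise diffusions near a stable point (Barrera and Jara (2020)). Our final step has the same mechanism as the last of these. The probit bounds of Qin and Hobert (2019) and Ascolani and Zanella (2025) concern chains with fixed cutpoints. We know of no earlier general scaling limit or cutoff theorem for non-regular augmentation.

Section 2 states the results, and Section 3 applies them. The proofs are in Section 4 and the appendices. We write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and normalize the total variation distance $\|\cdot\|$ to be at most one.

## 2. Limit theorems

### 2.1. Setting

Let $\theta=(\alpha,\beta)\in\Theta=\Theta_1\times\Theta_2\subset\mathbb R^p\times\mathbb R^q$. Here $\alpha$ is the non-regular parameter and $\beta$ is regular. We allow $q=0$.

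The augmented-data density $f(x,y\mid\theta)$ is assumed to be a function of $(x,y,\alpha)$ times a function of $(x,y,\beta)$. The prior is proper and has a product density. Thus $\alpha$ and $\beta$ are independent given $(x_n,y_n)$. This is no restriction when $q=0$.

The observations are i.i.d. from a law $P_*$, which need not belong to the model. Let $Q_\theta^x$ be the law with density $f(y\mid x,\theta)$, and put

$$\ell(\theta)=E\log f(x\mid\theta),\qquad \ell_n(\theta)=n^{-1}\sum_i\log f(x^i\mid\theta).$$

Fix a compact convex set $K\subset\Theta$, an interior point $\theta_*$, and a compact neighborhood $K_0\subset K$ of $\theta_*$. We use the following conditions.

**(C1)** On $K$, the log prior density and $\log f(x\mid\cdot)$ are $C^2$. The latter and its first two derivatives have an integrable envelope. Moreover $\nabla\ell(\theta_*)=0$, the matrix $\nabla^2\ell$ is negative definite on $K$, and almost surely
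$$\limsup_n\sup_{\Theta\setminus K}\ell_n<\min_{K_0}\ell .$$

**(C2)** For some $\gamma\in(0,2)$ and some $P_*$-integrable $F$,
$$h^2(Q^x_\theta,Q^x_{\theta'})\le F(x)\{|\alpha-\alpha'|^\gamma+|\beta-\beta'|^2\}\qquad(\theta,\theta'\in K).$$

**(C3)** For all $s_0,\dots,s_m\in\mathbb R^p$ and all positive $\nu_0,\dots,\nu_m$ with sum one, the limit
$$\psi(x;s,\nu)=\lim_{t\downarrow0,\ \theta\to\theta_*}t^{-\gamma}\Big\{1-\int\prod_j f(y\mid x,\alpha+ts_j,\beta)^{\nu_j}\,dy\Big\}$$
exists for almost every $x$. Also $E\psi(x;(0,s),(\frac12,\frac12))>0$ for $s\neq0$.

In a regular, identified model with a compact parameter space, (C1) holds for small $K$ and $K_0$. If $\ell_n$ is concave, $\nabla^2\ell$ is negative definite and the superlevel sets of $\ell$ are compact, then $K_0$ can be any compact neighborhood of $\theta_*$. To see this, take $K$ to be a sufficiently low superlevel set.

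Condition (C3) says that the latent variables have a limit experiment in the sense of Le Cam and Yang (2000). It requires no rate of convergence. Put

$$\delta_n=n^{-1/\gamma},\qquad d_n=n^{1/\gamma-1/2},\qquad \kappa_n=\min(d_n,\sqrt n).$$

Appendix A shows that there is a nonnegative process $\Lambda(s)$, $s\in\mathbb R^p$, with

$$(2.1)\qquad E\prod_{j=1}^m\Lambda(s_j)^{\nu_j}=\exp\{-E\psi(x;(0,s_1,\dots,s_m),\nu)\}$$

and $0<\int\Lambda<\infty$ almost surely. Define

$$(2.2)\qquad k(s)=E\Big[\frac{\Lambda(s)}{\int\Lambda}\Big],\qquad W=\frac12\int ss^Tk(s)\,ds .$$

So $k$ is the density of the error of one posterior draw in the limit experiment. The matrix $W$ is finite and positive definite. Finally, let

$$I=-\nabla^2\ell(\theta_*),\qquad J=I_{\alpha\alpha}-I_{\alpha\beta}I_{\beta\beta}^{-1}I_{\beta\alpha},\qquad\lambda=\lambda_{\min}(WJ)>0 .$$

### 2.2. Main results

Let $\pi$ be the posterior distribution and $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ its mode in $K$. Let $P$ be the transition kernel of (1.1), and $\theta_m=(\alpha_m,\beta_m)$ the chain. All limits below hold for almost every data sequence.

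THEOREM 2.1 (Diffusion limit). *Assume (C1)–(C3) and $\theta_0\sim\pi$. Then $\sqrt n(\alpha_{\lfloor td_n^2\rfloor}-\hat\alpha_n)$, $t\ge0$, converges weakly in the Skorokhod space to the stationary solution of*

$$dU_t=-WJU_t\,dt+(2W)^{1/2}\,dB_t .$$

Thus $d_n^2$ is the exact time scale, as conjectured. For distant starts, put

$$S_n=K_0\quad(\gamma\le1),\qquad S_n=\{\theta:|\theta-\hat\theta_n|\le n^{1/\gamma-1}\}\quad(\gamma>1),$$

$$t_n(\varepsilon)=\min\Big\{m:\sup_{\theta\in S_n}\|P^m(\theta,\cdot)-\pi\|\le\varepsilon\Big\}.$$

THEOREM 2.2 (Cutoff). *Assume (C1)–(C3). For every $\varepsilon\in(0,1)$,*

$$t_n(\varepsilon)\sim\lambda^{-1}d_n^2\log\kappa_n .$$

*In particular, $t_n(\varepsilon)\sim n\log n/(2\lambda)$ when $\gamma=1$.*

The constant can be read from one stationary step. Let $\rho_n$ be the largest lag-one autocorrelation of a linear function of $\alpha$. This is the Bayesian fraction of missing information of Liu (1994).

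COROLLARY 2.3. *Assume also that the prior of $\alpha$ has a finite second moment. Then $1-\rho_n\sim\lambda/d_n^2$, and hence*

$$t_n(\varepsilon)\sim\frac{\log\kappa_n}{1-\rho_n}.$$

## 3. Application

### 3.1. Moving support

Suppose that $y$ is real and

$$(3.1)\qquad f(x,y\mid\theta)=g(x,y,\beta)\,1\{a_-(x,\alpha)<y\le a_+(x,\alpha)\}.$$

Here $g$ is continuous in $(y,\beta)$, and each endpoint is either infinite or $C^1$ in $\alpha$. Evaluate

$$\xi_\pm(x)=\mp\frac{g(x,a_\pm,\beta)}{f(x\mid\theta)}\nabla_\alpha a_\pm$$

at $\theta_*$, with $\xi_\pm=0$ for an infinite endpoint. Let $\mu$ be the sum of the laws of $\xi_-$ and $\xi_+$ under $P_*$. Take a Poisson process $\{(\xi_j,t_j)\}$ on $\mathbb R^p\times(0,\infty)$ with intensity $\mu(d\xi)\,dt$, and let

$$\mathcal C=\{s:\xi_j^Ts\le t_j\text{ for all }j\}.$$

This is the cell containing the origin in a Poisson hyperplane tessellation.

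PROPOSITION 3.1. *Assume (3.1), (C1), and (C2) with $\gamma=1$. Suppose that $\mu$ is not carried by a proper subspace. Then (C3) holds, and $2W$ is the covariance matrix of a uniform point of the random cell $\mathcal C$.*

PROOF. The integral of $g$ over the intersection of the supports at the points $\alpha+ts_j$ is

$$f(x\mid\theta)\Big\{1-t\sum_\pm\max_j\xi_\pm^Ts_j+o(t)\Big\}.$$

Also $f(x\mid\alpha+ts_j,\beta)=f(x\mid\theta)\{1-t(\xi_-+\xi_+)^Ts_j+o(t)\}$. Therefore

$$\psi=\sum_\pm\Big\{\max_j\xi_\pm^Ts_j-\sum_j\nu_j\xi_\pm^Ts_j\Big\},$$

which gives (C3). Since $E(\xi_-+\xi_+)=-\nabla_\alpha\ell(\theta_*)=0$, the right side of (2.1) equals $P(s_1,\dots,s_m\in\mathcal C)$. Hence $\Lambda=1_{\mathcal C}$. The uniform point has mean zero because $k$ is even (Lemma 4.1). □

For $p=1$, the cell is $[-E_1/\varrho,E_2/\varrho]$, where $E_1,E_2$ are independent standard exponential variables and $\varrho=\frac12\int|\xi|\,d\mu$. Hence

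$$(3.2)\qquad W=\frac{E(E_1^2-E_1E_2+E_2^2)}{6\varrho^2}=\frac1{2\varrho^2}.$$

In (1.2) we have $\varrho=\phi(\alpha_*)$ and $J=\phi(\alpha_*)^2/\{\Phi(\alpha_*)\Phi(-\alpha_*)\}$. This gives the first row of Table 1.

### 3.2. Cumulative probit model

An observation consists of a covariate $w$ and a category $j\in\{1,\dots,N\}$, where $N\ge3$. The category is $j$ when $\alpha_{j-1}<y\le\alpha_j$, where

$$y\mid w\sim N(-\beta^Tw,1),\qquad -\infty=\alpha_0<\alpha_1=0<\alpha_2<\dots<\alpha_N=\infty.$$

In this subsection the subscript indexes the cutpoints. Then (1.1) is the sampler of Albert and Chib (1993), whose slow convergence was reported by Cowles (1996).

PROPOSITION 3.2. *Suppose that the model is correct, $w$ is bounded and $Eww^T$ is nonsingular. Let the prior be a proper product prior with a positive $C^2$ density. Put*

$$D=\operatorname{diag}\big(E\phi(\alpha_{*j}+\beta_*^Tw)\big)_{2\le j\le N-1}.$$

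*Then Theorem 2.1 holds with $W=D^{-2}/2$. For every compact neighborhood $K_0$ of $\theta_*$ in $\Theta$,*

$$t_n(\varepsilon)\sim\frac{n\log n}{\lambda_{\min}(D^{-1}JD^{-1})}.$$

PROOF. For $a<b$, let $A$ and $B$ be $\phi(a)$ and $\phi(b)$ divided by $\Phi(b)-\Phi(a)$. Then $A-B\in(a,b)$, since it is the mean of the truncated normal law. The negative Hessian of $\log\{\Phi(b)-\Phi(a)\}$ is the positive definite form

$$A(A-B-a)x_1^2+B(b-A+B)x_2^2+AB(x_1-x_2)^2 .$$

Also $(\log\Phi)''<0$. So $\ell_n$ is concave and $\nabla^2\ell$ is negative definite. As $\ell\to-\infty$ when two cutpoints meet, its superlevel sets are compact. This gives (C1).

On a compact set, moving the endpoints of a truncated normal law costs $O(|\alpha-\alpha'|)$ in squared Hellinger distance. Moving its mean costs $O(|\beta-\beta'|^2)$. This gives (C2).

The vectors $\xi_\pm$ lie on the coordinate axes. So $\mathcal C$ is a product of independent intervals, with $\varrho=D_{jj}$ in coordinate $j$. Now apply (3.2). □

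### 3.3. Product slice sampler

Every model has the augmentation $f(x,y\mid\alpha)=1\{0<y\le f(x\mid\alpha)\}$, with one slice variable per observation (Damien *et al.* (1999); see Neal (2003) for a discussion of its inefficiency). Here

$$h^2(Q^x_\alpha,Q^x_{\alpha'})\le|\log f(x\mid\alpha)-\log f(x\mid\alpha')|,$$

so (C2) follows from (C1). Moreover $\xi_-=0$ and $\xi_+=-\dot\ell$, where $\dot\ell$ is the score at $\alpha_*$.

Therefore both theorems hold for every model that satisfies (C1) and whose score is not confined to a proper subspace. For a scalar parameter, (3.2) gives

$$t_n(\varepsilon)\sim\frac{(E|\dot\ell|)^2}{4I}\,n\log n .$$

For the mean of a normal distribution this is $n\log n/(2\pi)$.

### 3.4. Other exponents

Let $y-\alpha\sim\mathrm{Gamma}(\gamma,1)$ with $0<\gamma<2$, and let $x\mid y\sim N(y,1)$. Suppose that the model is correct, and that $\alpha_*$ is interior to a compact parameter interval with a positive $C^2$ prior density. Then (C1) holds for small $K$ and $K_0$.

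The density $f(y\mid x,\alpha)$ is proportional to $(y-\alpha)_+^{\gamma-1}e^{-y}\phi(x-y)$. Splitting the Hellinger integral at distance one from the endpoints gives (C2), with $F(x)=C\exp\{C\max(-x,0)\}$. The substitution $y=\alpha+tv$ gives (C3), with $\psi$ equal to a positive function of $x$ times

$$\int\Big\{\sum_j\nu_j(v-s_j)_+^{\gamma-1}-\prod_j(v-s_j)_+^{\nu_j(\gamma-1)}\Big\}dv .$$

The integrand is $O(v^{\gamma-3})$ at infinity, so the integral is finite. Thus every exponent $\gamma\in(0,2)$ occurs.

## 4. Proofs

We fix a data sequence for which the countably many strong laws used below hold, and take $n$ large. The constants $c,C>0$ do not depend on $n$, $\theta$, $R$, $T$, $\epsilon$ or $\eta$. We write $\pi(\theta)$ for the posterior density and $\pi[g]$ for the integral of $g$. The laws of the chain started at $\theta$ and at $\pi$ are $\mathbb P_\theta$ and $\mathbb P_\pi$.

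### 4.1. Preliminary bounds

Put $z=(u,v)=\sqrt n(\theta-\hat\theta_n)$ and $V(z)=\log\pi(\hat\theta_n)-\log\pi(\theta)$. We identify $\theta$ with $z$, and set

$$B(r)=\{|z|\le r\kappa_n\}.$$

By (C1) and the uniform strong law, $\hat\theta_n\to\theta_*$ and the eigenvalues of $\nabla^2V$ lie in $[c,C]$ on $K$. For each $\epsilon>0$ and all small $r$,

$$(4.1)\qquad |\nabla V(z)-Iz|\le\epsilon|z|\quad\text{on }B(r).$$

It follows that $\pi(\theta)\ge ce^{-C|z|^2}$ on $K$, and

$$(4.2)\qquad \pi(|z|>R)\le Ce^{-cR^2}\ \ (R\le\sqrt n),\qquad \pi(K^c)\le e^{-cn}\inf_{K_0}\pi(\theta).$$

Also $z$ converges in law under $\pi$ to $N(0,I^{-1})$.

The kernel $P$ is reversible and positive on $L^2(\pi)$. Its Dirichlet form is

$$\mathcal E(g)=\pi[g^2]-\pi[gPg]=E\operatorname{Var}(g(\theta)\mid y_n).$$

Let $Q_\theta=\bigotimes_iQ_\theta^{x^i}$. Suppose that $\theta,\theta'\in K$, $|\alpha-\alpha'|\le\delta_n$ and $|\beta-\beta'|\le n^{-1/2}$. By (C2) and $\max_{i\le n}F(x^i)=o(n)$, the Hellinger affinity of $Q_\theta$ and $Q_{\theta'}$ is at least $c$. Hence

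$$(4.3)\qquad \|Q_\theta-Q_{\theta'}\|\le1-c,\qquad |g(\theta)-g(\theta')|\le C\{\sigma_g(\theta)+\sigma_g(\theta')\},$$

where $\sigma_g(\theta)^2=\int\{g(\theta)-E[g\mid y_n]\}^2\,dQ_\theta$. The second inequality follows by integrating the triangle inequality against $Q_\theta\wedge Q_{\theta'}$. Note that $\pi[\sigma_g^2]=\mathcal E(g)$.

For $\theta\in K$, let $\mu_\theta$ be the uniform law on $\theta+n^{-C_0}(K-\theta)$, where $C_0$ is a large constant. Then $\|P(\theta,\cdot)-\mu_\theta P\|\le n^{-2}$ by (C2), and $d\mu_\theta/d\pi\le n^C/\pi(\theta)$. So every event $E$ determined by $\theta_1,\theta_2,\dots$ satisfies

$$(4.4)\qquad \mathbb P_\theta(E)\le n^{-2}+n^C\pi(\theta)^{-1}\mathbb P_\pi(E).$$

### 4.2. One step

Put $\theta^s=(\alpha+\delta_ns,\beta)$. Let $k_n(\theta,s)$ be the density of $s=(\alpha_1-\alpha_0)/\delta_n$ given $\theta_0=\theta$.

By conditional independence, the map $\theta\mapsto\theta^s$ is the DA update of $\alpha$ with $\beta$ held fixed. It is reversible, and its Dirichlet form is $E\operatorname{Var}(g\mid y_n,\beta)\le\mathcal E(g)$. Therefore

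$$(4.5)\qquad \pi(\theta)k_n(\theta,s)=\pi(\theta^s)k_n(\theta^s,-s),\qquad \iint\{g(\theta)-g(\theta^s)\}^2\pi(\theta)k_n(\theta,s)\,ds\,d\theta\le2\mathcal E(g).$$

The next lemma is proved in Appendix A.

LEMMA 4.1. (i) *There is $r_0>0$ such that $\int_{\theta^s\in B(r_0)}|s|^4k_n(\theta,s)\,ds\le C$ for all $\theta\in B(r_0)$.*

(ii) *The function $k$ is an even probability density with finite fourth moment. For each $\epsilon>0$ there are $r>0$ and an even, compactly supported function $k_\epsilon$ such that $0\le k_\epsilon\le k$,*

$$\int(1+|s|^2)(k-k_\epsilon)\,ds\le\epsilon,$$

*and $k_n(\theta,\cdot)\ge k_\epsilon$ for all $\theta\in B(r)$ and all large $n$.*

For $0<\epsilon\le1$, call a function $U$ on $\Theta$ *$\epsilon$-small* if $|U|\le\epsilon$ and

$$\pi[Ug^2]^2\le\epsilon\,\mathcal E(g)\,\pi[g^2]\qquad(g\in L^2(\pi)).$$

LEMMA 4.2. *For each $\epsilon\in(0,1)$ there is $r\le r_0$ such that, for large $n$, (4.1) and the following hold. There is $b:\Theta\to\mathbb R^p$ with $\epsilon$-small coordinates such that $\bar s=s\,1\{\theta^s\in B(r)\}$ satisfies, for $\theta\in B(r/2)$,*

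$$\big|E_\theta\bar s+d_n^{-1}W(Iz)_\alpha-b(\theta)\big|\le\epsilon\,\frac{1+|z|}{d_n},\qquad|\operatorname{Cov}_\theta\bar s-2W|\le\epsilon .$$

PROOF. Apply Lemma 4.1 and (4.1) with a much smaller number $\epsilon'$, and take $r\le\epsilon'$. For $\theta\in B(r)$ define

$$k^0(\theta,s)=k_{\epsilon'}(s)\min\{1,\pi(\theta^s)/\pi(\theta)\},\qquad k^1=(k_n-k^0)\,1\{\theta^s\in B(r)\}.$$

Put $k^1=0$ for other $\theta$. Then $0\le k^1\le k_n$, and $k^1$ satisfies the symmetry in (4.5).

Let $a=-\nabla_uV(z)/d_n$, so that $|a|\le C|z|/d_n\le Cr$. On the support of $k_{\epsilon'}$,

$$\min\{1,\pi(\theta^s)/\pi(\theta)\}=1+\min(0,a^Ts)+O\big((|a|^2+d_n^{-2})|s|^2\big).$$

Since $k_{\epsilon'}$ is even, this gives

$$\int sk^0\,ds=\Big(\frac12\int ss^Tk_{\epsilon'}\,ds\Big)a+O(|a|^2+d_n^{-2})=-\frac{W(Iz)_\alpha}{d_n}+O\Big(\epsilon'\,\frac{1+|z|}{d_n}\Big).$$

It also gives $\int k^0=1-O(\epsilon')$ and $\int ss^Tk^0=2W+O(\epsilon')$. Hence $k^1$ has mass $O(\epsilon')$. By Lemma 4.1(i), $\int(|s|+|s|^2)k^1\le C\sqrt{\epsilon'}$.

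Define $b(\theta)=\int sk^1(\theta,s)\,ds$. For $\theta\in B(r/2)$ and large $n$, the truncation in $\bar s$ does not affect the support of $k^0$. The two displayed claims follow.

By symmetry,

$$\pi[bg^2]=\frac12\iint s\{g(\theta)-g(\theta^s)\}\{g(\theta)+g(\theta^s)\}\pi(\theta)k^1(\theta,s)\,ds\,d\theta .$$

The Cauchy–Schwarz inequality and (4.5) give $|\pi[bg^2]|^2\le C\sqrt{\epsilon'}\,\mathcal E(g)\pi[g^2]$. □

The same notion handles the regular directions.

LEMMA 4.3. *Let $e$ be a coordinate vector for $v$, and let $0<h\le1$. Let $\chi:K\to[-1,1]$ be $L$-Lipschitz in $z$. There is a $1$-small function $U$ such that, on $B(r_0/2)$,*

$$|\chi\,\partial_eV+C_*h^{-1}U|\le C\{L+h(1+|z|^2)\}.$$

*The constant $C_*$ does not depend on $h$ or $\chi$.*

PROOF. Let $\omega(z)=\min\{\pi(z),\pi(z+he)\}$ if both points lie in $K$, and $\omega(z)=0$ otherwise. Put

$$U(z)=\frac{\chi(z)\omega(z)-\chi(z-he)\omega(z-he)}{C_*\pi(z)} .$$

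Then $C_*\pi[Ug^2]=\int\chi\omega\{g(z)^2-g(z+he)^2\}\,d\theta$. By (4.3) and the Cauchy–Schwarz inequality, $U$ is $1$-small when $C_*$ is large.

Up to errors $O(h^2(1+|z|^2))$, we have

$$\frac{\omega(z)}{\pi(z)}=1-h\max(\partial_eV,0),\qquad\frac{\omega(z-he)}{\pi(z)}=1-h\max(-\partial_eV,0).$$

Subtracting gives the claim. □

### 4.3. Many steps

LEMMA 4.4. *Let $U$ be $\epsilon$-small, and put $\Sigma_m=\sum_{i<m}U(\theta_i)$. For all $a>0$,*

$$\mathbb P_\pi(|\Sigma_m|>a)\le6\exp\{-a^2/(4\epsilon m)\},\qquad \mathbb E_\pi\max_{j\le m}\Sigma_j^4\le C\epsilon^2m^2 .$$

PROOF. For $|\xi|\le1$ we have $\xi\pi[Ug^2]\le\mathcal E(g)+\epsilon\xi^2\pi[g^2]/4$. Therefore

$$\pi[gPg]\le\pi[(1-\xi U)g^2]+\epsilon\xi^2\pi[g^2]/4\le(1+\epsilon\xi^2)\,\pi[e^{-\xi U}g^2].$$

So the positive self-adjoint operator $A=e^{\xi U/2}Pe^{\xi U/2}$ has norm at most $1+\epsilon\xi^2$. Consequently

$$\mathbb E_\pi e^{\xi\Sigma_m}=\pi[e^{\xi U/2}A^{m-1}e^{\xi U/2}]\le\exp(1+\epsilon m\xi^2).$$

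Since $|\Sigma_m|\le\epsilon m$, we may assume $a\le\epsilon m$ and take $\xi=\pm a/(2\epsilon m)$. This proves the first bound.

It implies $\mathbb E_\pi\Sigma_m^4\le C\epsilon^2m^2$ for every $m$. For a stationary sequence, such a bound passes to the maximum with a universal factor (Serfling (1970)). □

Take $\epsilon$, $r$ and $b$ from Lemma 4.2, and let $\tau$ be the exit time from $B(r/2)$. Define the martingale

$$M_m=d_n^{-1}\sum_{i<m\wedge\tau}(\bar s_i-E_{\theta_i}\bar s).$$

If $\theta_i$ and $\theta_{i+1}$ both lie in $B(r/2)$, then $u_{i+1}-u_i=\bar s_i/d_n$. Use Lemma 4.2, (4.1) and the identity

$$(Iz)_\alpha=Ju+I_{\alpha\beta}I_{\beta\beta}^{-1}(Iz)_\beta .$$

For $m<\tau$ we obtain

$$(4.6)\qquad u_m=u_0-d_n^{-2}\sum_{i<m}WJu_i+M_m+E_m,$$

$$(4.7)\qquad |E_m|\le\frac1{d_n}\Big|\sum_{i<m}b(\theta_i)\Big|+\frac C{d_n^2}\Big|\sum_{i<m}\nabla_vV(z_i)\Big|+\frac{C\epsilon}{d_n^2}\sum_{i<m}(1+|z_i|).$$

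PROOF OF THEOREM 2.1. Let $\epsilon=\epsilon_n\to0$ so slowly that Lemma 4.2 applies for each large $n$, with $r\kappa_n\ge\log n$. Fix $T$. By (4.2), $\mathbb P_\pi(\tau\le Td_n^2)\to0$.

We bound the three terms of (4.7), uniformly in $m\le Td_n^2$. The first is $O_P(\sqrt{\epsilon_n})$ by Lemma 4.4. For the second, use Lemma 4.3 with $\chi=1$ and $h=d_n^{-1/2}$. Lemma 4.4 and $\pi[|z|^21_K]\le C$ show that it is $O_P(d_n^{-1/2})$. The third is $O_P(\epsilon_n)$.

The predictable covariance of $M_{\lfloor td_n^2\rfloor}$ converges to $2Wt$. The fourth moments of its increments sum to $O(d_n^{-2})$. By the martingale central limit theorem (Ethier and Kurtz (1986), Chapter 7), it converges to $(2W)^{1/2}B_t$. The limit is independent of the limit $N(0,J^{-1})$ of $u_0$, because the same argument applies conditionally on $\theta_0$. The solution of the linear equation (4.6) depends continuously on its input, and the theorem follows. □

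PROOF OF COROLLARY 2.3. Under stationarity, both $\theta_0$ and $(\alpha_1,\beta_0)$ have law $\pi$. By (4.2), (C1) and the moment assumption,

$$\pi[(1+|\alpha|^2)1_{B(r/2)^c}]\le Ce^{-cr^2\kappa_n^2}.$$

Hence Lemma 4.2 gives $\mathbb E_\pi ss^T\to2W$. Similarly $n\operatorname{Cov}_\pi(\alpha)\to J^{-1}$. Therefore

$$d_n^2(1-\rho_n)=d_n^2\min_{a\ne0}\frac{\mathbb E_\pi\{a^T(\alpha_1-\alpha_0)\}^2}{2\operatorname{Var}_\pi(a^T\alpha)}\longrightarrow\min_{a\neq0}\frac{a^TWa}{a^TJ^{-1}a}=\lambda .$$

The second claim then follows from Theorem 2.2. □

### 4.4. Distant starts

The next lemma shows that the chain follows a linear flow, with small relative error, at all intermediate distances from the mode.

LEMMA 4.5. *For $T\ge1$ and $\eta\in(0,1)$ there are $r_1>0$ and $C'$ with the following property for large $n$. Suppose that $\log n\le R\le r_1\kappa_n$ and $|z_0|\le R$. Let $\sigma$ be the first $m\ge Td_n^2$ with $|\nabla_vV(z_m)|\le\eta R$. With probability at least $1-C'/\log^2n$, we have $\sigma\le(T+1)d_n^2$ and*

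$$(4.8)\qquad \max_{m\le\sigma}\big|u_m-e^{-mWJ/d_n^2}u_0\big|\le\eta R,\qquad |z_\sigma|\le C(|u_\sigma|+\eta R).$$

PROOF. Let $N=\lfloor(T+1)d_n^2\rfloor$. We choose a small $\eta'$, then $\epsilon\le\eta'$, and finally $r_1$. By (4.4), an event has probability at most $n^{-2}+e^{C_1R^2}$ times its stationary probability, where the factor $e^{C_1R^2}$ multiplies only the latter:

$$(4.9)\qquad \mathbb P_{\theta_0}(E)\le n^{-2}+e^{C_1R^2}\,\mathbb P_\pi(E).$$

We consider four events.

(a) $|z_m|\le C_2R$ for all $m\le N$. By (4.2), the stationary probability of failure is at most $CN\exp(-cC_2^2R^2)$. Take $C_2$ large and $C_2r_1\le r/2$. Then $\tau>N$ on this event.

(b) $|\sum_{1\le i<m}b(\theta_i)|\le\eta'Rd_n$ for all $m\le N$. By Lemma 4.4, the stationary probability of failure is at most
$$CN\exp\{-c\eta'^2R^2/(\epsilon(T+1))\}.$$
Take $\epsilon$ small.

(c) Choose $C_3$ so that $|\nabla V|\le C_3R$ when $|z|\le C_2R$. For each $e$, apply Lemma 4.3 with $h=\eta'/R$, and with $\chi$ equal to $\partial_eV/(C_3R)$ truncated to $[-1,1]$. We require $|\sum_{1\le i\le N}U(\theta_i)|\le\eta'^2N$ for each $e$. The stationary probability of failure is at most $C\exp(-\eta'^4N/4)$, and $N\ge R^2/r_1^2$. Take $r_1$ small.

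(d) $\max_{m\le N}|M_m|\le\eta'R$. By Doob's inequality, this fails under $\mathbb P_{\theta_0}$ with probability at most $C(T+1)/(\eta'R)^2$.

With these choices and $R\ge\log n$, (4.9) shows that (a)–(c) fail with probability $O(n^{-2})$. Suppose that all four events occur.

The function $\chi$ in (c) is $C/R$-Lipschitz. So (a), (c) and Lemma 4.3 give

$$\sum_{i\le N}|\nabla_vV(z_i)|^2\le C\eta'R^2N .$$

For small $\eta'$ this implies $\sigma\le N$. Together with (4.7), (b) and (d), it also gives

$$\max_{m\le N}|M_m+E_m|\le C(T+1)\sqrt{\eta'}\,R .$$

Gronwall's inequality in (4.6) proves the first part of (4.8).

Finally, integrating the Hessian along the segment from $0$ to $z$ gives $\nabla_vV(z)=H_1u+H_2v$. Here $H_1$ is bounded and the eigenvalues of $H_2$ are at least $c$. Hence $|v|\le C(|u|+|\nabla_vV(z)|)$, which proves the second part. □

A cruder estimate, proved in Appendix B, handles the beginning and the end of the approach to the mode.

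LEMMA 4.6. (i) *For each $r_1>0$ there is $T_1$ such that*
$$\inf_{\theta\in S_n}\mathbb P_\theta\big(\theta_{\lceil T_1d_n^2\rceil}\in B(r_1)\big)\to1 .$$

(ii) *For $m=\lceil Cd_n^2\log\log n\rceil$ with $C$ large, $\sup_{|z|\le\log n}\|P^m(\theta,\cdot)-\pi\|\to0$.*

PROOF OF THEOREM 2.2. The matrix $WJ$ is self-adjoint for the inner product $u^TJu'$. Write $|\cdot|_J$ for the corresponding norm. We call one application of Lemma 4.5 a block, and join blocks by the strong Markov property. We use $O(\log n)$ blocks, so all of them succeed with probability $1-O(1/\log n)$.

*Upper bound.* Fix a large $T$ and put $\eta=e^{-\lambda T}$. By Lemma 4.6(i), the chain enters $B(r_1)$ in $O(d_n^2)$ steps with probability tending to one.

By (4.8), each block multiplies the radius $R$ by at most $Ce^{-\lambda T}$. So the chain reaches $\{|z|\le\log n\}$ within

$$1+\frac{\log\kappa_n}{\lambda T-\log C}$$

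blocks. Each block lasts at most $(T+1)d_n^2$ steps. Now apply Lemma 4.6(ii), and recall that the distance to $\pi$ does not increase with time. Since $\log\log n=o(\log\kappa_n)$,

$$\limsup_n\frac{t_n(\varepsilon)}{d_n^2\log\kappa_n}\le\frac{T+1}{\lambda T-\log C}.$$

Let $T\to\infty$.

*Lower bound.* Let $\Gamma$ be the $J$-orthogonal projection on the $\lambda$-eigenspace of $WJ$. Let $\lambda'$ be the next eigenvalue, with $\lambda'=\infty$ if there is none. Put $a(z)=|\Gamma u|_J$.

Suppose that $|z_0|\le La(z_0)$, and run a block with $R=La(z_0)$. By (4.8), writing $t=m/d_n^2$,

$$|a(z_m)-e^{-\lambda t}a(z_0)|\le C_4\eta La(z_0)\qquad(m\le\sigma).$$

At $t=\sigma/d_n^2$ we also have

$$|z_\sigma|\le C_4\{e^{-\lambda t}+Le^{-\lambda't}+\eta L\}\,a(z_0).$$

We may assume $C_4\ge1$. Fix $L\ge6C_4$, large enough that $|u|\le L|u|_J$ for all $u$. Take $T$ so large that $Le^{-(\lambda'-\lambda)T}\le1$ and $e^{-\lambda T}\le1/2$. Then take $\eta$ with $2C_4\eta L\le e^{-\lambda(T+1)}$. These choices give

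$$a(z_m)\ge\tfrac12e^{-\lambda(T+1)}a(z_0)\quad(m\le\sigma),\qquad a(z_\sigma)\le a(z_0),\qquad|z_\sigma|\le La(z_\sigma).$$

Thus the condition $|z|\le La(z)$ is preserved from block to block.

Start at $z_0=(u_0,0)$, where $u_0$ is a $\lambda$-eigenvector of length $r_2\kappa_n$. For small $r_2>0$, this point lies in $S_n$ and $La(z_0)\le r_1\kappa_n$. Fix $\zeta\in(0,1)$ and run

$$j_n=\Big\lfloor\frac{(1-\zeta)\log\kappa_n}{\lambda(T+1)+\log2}\Big\rfloor$$

blocks. They last at least $j_nTd_n^2$ steps. Throughout them $a(z_m)\ge cr_2\kappa_n^\zeta$, so the requirement $R\ge\log n$ is met.

The set $\{a(z)\ge cr_2\kappa_n^\zeta\}$ has posterior probability tending to zero. Hence the total variation distance at time $\lfloor j_nTd_n^2\rfloor$ tends to one. Letting $T\to\infty$ and $\zeta\to0$ completes the proof. □

## 5. Concluding remarks

Under (C1)–(C3), the covariance of a single step and the observed information determine both the limit process and the leading term of the mixing time.

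Some condition on the latent variables *given the data* is necessary. Take $x\sim N(\alpha,1)$ and $y=1_{\{x\le\alpha\}}$. The steps have order $1/n$, as in (1.2), but the chain never crosses an observation. Here (C2) fails.

We have not determined the width of the cutoff window, or the mixing time from a fixed distant start when $\gamma>1$. The parameter-expanded procedure and the $n$-dependent models in Kamatani (2013c) are also outside our assumptions.

## Appendix A: The limit experiment

We construct $\Lambda$ and prove Lemma 4.1. The tail estimate follows the method of Ibragimov and Has'minskii (1981), Chapter I. Under $y_n\sim Q_\theta$, put

$$\Lambda_n(s)=\prod_i\frac{f(y^i\mid x^i,\theta^s)}{f(y^i\mid x^i,\theta)},\qquad Z(s)=\frac{\pi(\theta^s)}{\pi(\theta)}\Lambda_n(s),$$

with $Z(s)=0$ when $\pi(\theta^s)=0$. Then $k_n(\theta,s)=E[Z(s)/\int Z]$.

**Step 1: Hellinger transforms.** Let $H(x;t,\theta)$ be the expression under the limit in (C3). For $a_j\ge0$,

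$$0\le\sum_j\nu_ja_j^2-\prod_ja_j^{2\nu_j}\le C_\nu\sum_{j,l}(a_j-a_l)^2 .$$

To check the upper bound, normalize $\max a_j=1$. It is immediate if $\min a_j\le1/2$, and follows from Taylor's formula otherwise. By (C2) we get $0\le H\le C_{s,\nu}F$.

Apply the strong law and dominated convergence to the supremum of $|H-\psi|$ over $t\le\epsilon$ and $|\theta-\theta_*|\le\epsilon$. For all rational $s$ and $\nu$, this gives

$$(\mathrm A.1)\qquad\lim_{\epsilon\to0}\limsup_n\sup_{t\le\epsilon,\ |\theta-\theta_*|\le\epsilon}\Big|n^{-1}\sum_iH(x^i;t,\theta)-E\psi\Big|=0 .$$

Along any sequence $\theta\to\theta_*$, therefore,

$$E\prod_{j\ge1}\Lambda_n(s_j)^{\nu_j}=\prod_i\{1-H(x^i;\delta_n,\theta)/n\}$$

converges to the right side of (2.1). The variables $\Lambda_n(s)$ have mean at most one. These mixed moments, taken over all subsets of the indices, determine their limiting joint laws. Moreover (C2) gives

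$$(\mathrm A.2)\qquad E|\Lambda_n(s)-\Lambda_n(s')|\le C|s-s'|^{\gamma/2}\qquad(\theta^s,\theta^{s'}\in K).$$

So the finite-dimensional laws converge, for all real $s$, to those of a process $\Lambda$. This process satisfies (A.2) and has a measurable version.

Next use (A.1) with two points and weights $(\frac12,\frac12)$. The square root of the averaged expression is uniformly Hölder continuous in $s$, by (C2) and the triangle inequality. Its limit is positive on the unit sphere. By compactness, there is a fixed ball $\mathcal U\subset K$ around $\theta_*$ such that

$$(\mathrm A.3)\qquad E\Lambda_n(s)^{1/2}\le e^{-c|s|^\gamma}\qquad(\theta,\theta^s\in\mathcal U).$$

**Step 2: tails.** Let $\theta\in B(r_0)$, with $r_0$ small. Let $\Delta$ be the intersection of $\{s:\theta^s\in\mathcal U\}$ with a unit cube at distance $\rho\ge1$ from the origin. Divide the cube into $N^p$ equal cubes, and replace $\Lambda_n$ on each piece of $\Delta$ by its value at one point. By (A.2) and (A.3),

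$$E\Big(\int_\Delta\Lambda_n\Big)^{1/2}\le N^{p/2}e^{-c\rho^\gamma}+CN^{-\gamma/4}.$$

Choosing $N$ exponential in $\rho^\gamma$ makes this at most $Ce^{-c\rho^\gamma}$.

Concavity of $\log\pi$ gives, for $\theta^s\in\mathcal U$,

$$\log\frac{\pi(\theta^s)}{\pi(\theta)}\le Cr_0\frac{\kappa_n|s|}{d_n}\le Cr_0(1+|s|^\gamma).$$

For $\gamma\ge1$ the last step uses $\kappa_n=d_n$. For $\gamma<1$ it uses $\kappa_n/d_n=n\delta_n$ and $|s|\le C/\delta_n$. Hence, for small $r_0$,

$$(\mathrm A.4)\qquad E\Big(\int_\Delta Z\Big)^{1/2}\le Ce^{-c\rho^\gamma}.$$

Outside $\mathcal U$, we use $E\Lambda_n\le1$, (C1) and the propriety of the prior. Since $\pi(\theta)\ge ce^{-Cr_0^2n}$, we obtain, again for small $r_0$,

$$(\mathrm A.5)\qquad E\int_{\theta^s\notin\mathcal U}Z\le e^{-cn}.$$

Finally $\Lambda_n(0)=1$, and $\pi(\theta^s)/\pi(\theta)\ge c$ for $|s|\le1$. Applying (A.2) on a small ball around the origin gives

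$$(\mathrm A.6)\qquad P\Big(\int Z<a\Big)\le Ca^{\gamma/(2p)}.$$

For every $a>0$,

$$\int_\Delta k_n(\theta,s)\,ds\le a^{-1/2}E\Big(\int_\Delta Z\Big)^{1/2}+P\Big(\int Z<a\Big).$$

Optimizing over $a$ bounds this by $Ce^{-c\rho^\gamma}$. Summing over cubes proves Lemma 4.1(i).

**Step 3: the lower bound.** Take any sequence of points with $|z|=o(\kappa_n)$, and any $s_n\to s$. Then $\pi(\theta^{s'})/\pi(\theta)\to1$, locally uniformly in $s'$. By (A.2), integrals of $Z$ over bounded sets are uniformly approximated by Riemann sums. Together with (A.4) and (A.5), this shows that

$$\Big(Z(s_n),\int Z\Big)\Rightarrow\Big(\Lambda(s),\int\Lambda\Big).$$

The last integral is finite, and it is positive by (A.6). Thus $\int k=1$. Fatou's lemma gives $\liminf k_n(\theta,s_n)\ge k(s)$. It also shows that $k$ is lower semicontinuous.

By the symmetry in (4.5), the same lower limit is at least $k(-s)$. Integrating gives $\int\max\{k(s),k(-s)\}\,ds\le1$. So $k$ is even almost everywhere, and we replace it by this maximum. Its fourth moment is finite by part (i) and Fatou's lemma.

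Choose even, continuous, compactly supported functions $g_j\ge0$ that increase to $k$. Let $k_\epsilon=(g_j-1/j)_+$, with $j$ so large that the integral bound in part (ii) holds. Then $k_\epsilon<k$ on the compact support of $k_\epsilon$.

If part (ii) failed for every $r$, there would be a subsequence with $|z|=o(\kappa_n)$ and $s_n\to s$ in this support such that $k_n(\theta,s_n)<k_\epsilon(s_n)$. This would give $k(s)\le k_\epsilon(s)$, a contradiction. □

## Appendix B: A crude convergence bound

We use the following known result. It combines the conductance profile bound for strongly log-concave laws (Chen *et al.* (2020), Andrieu *et al.* (2024)) with the spectral profile inequality of Goel *et al.* (2006).

LEMMA B.1. *Let $\tilde\pi$ be $\varkappa$-strongly log-concave on a convex set. Let $\tilde P$ be a positive kernel, reversible for $\tilde\pi$, such that*

$$\|\tilde P(\theta,\cdot)-\tilde P(\theta',\cdot)\|\le1-c_0\quad\text{whenever }|\theta-\theta'|\le\delta.$$

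*For any initial law $\mu$ with finite $\chi^2$-divergence, $D_m=\chi^2(\mu\tilde P^m,\tilde\pi)$ satisfies*

$$D_{m+1}\le D_m\big[1-c\min\{1,\varkappa\delta^2\log(e+D_m)\}\big],$$

*where $c>0$ depends only on $c_0$.*

PROOF OF LEMMA 4.6. Let $\tilde P$ be the DA kernel for the prior restricted to $K$, so that $\tilde\pi=\pi(\cdot\mid K)$. Its latent step is unchanged. By (4.3), Lemma B.1 applies with $\varkappa=cn$ and $\delta=\delta_n$, and then $\varkappa\delta^2=cd_n^{-2}$.

Let $\theta\in K_0$ and $|z|\le R$, where $\log n\le R\le C\kappa_n$. Replace the start by $\mu_\theta$ from Subsection 4.1, at a cost of $n^{-2}$ in total variation. The two chains can be coupled to agree until the original one leaves $K$. By (4.2), the probability of leaving within $d_n^2\log n$ steps is at most $n^Ce^{-cn}$.

Initially $\log D_0\le CR^2\le Cd_n^2$. Hence Lemma B.1 gives

$$(\mathrm B.1)\qquad\log D_{m+1}\le\log D_m-cd_n^{-2}\max(1,\log D_m).$$

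For (i), take $R=C\kappa_n$. At $m=\lceil T_1d_n^2\rceil$ we have $\log D_m\le1+Ce^{-cT_1}\kappa_n^2$. By the Cauchy–Schwarz inequality and (4.2), the restricted chain is then outside $B(r_1)$ with probability at most

$$(1+D_m)^{1/2}\,\tilde\pi(B(r_1)^c)^{1/2}\le C\exp\{(Ce^{-cT_1}-cr_1^2)\kappa_n^2\}.$$

This tends to zero for large $T_1$.

For (ii), take $R=\log n$. By (B.1), $D_m\le1/\log n$ after $Cd_n^2\log\log n$ steps. Since $\|\tilde\pi-\pi\|\to0$, the claim follows. □
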